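# Binary and sparse coding schemes in non-lazy Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Meegen and Sompolinsky predicted, from a saddle point approximation, that non-lazy Bayesian classifiers use redundant codes if their neurons are sigmoidal and sparse codes if they are rectified linear. We prove and sharpen these predictions for training inputs at fixed positive temperature, as width $N$ and sample size $P$ diverge. In sigmoidal networks with $L\ge2$ hidden layers, under a mild separability condition and a nondegeneracy condition met by one-hot targets, the last layer becomes exactly binary. Its coding scheme solves a finite convex problem that does not depend on the depth, the inputs, or the shape of the sigmoid. For one-hot targets we give the low-temperature solution in closed form. On orthogonal inputs, with $P=O(N)$ and exponential saturation, the class selectivity of all lower layers vanishes. These findings correct the earlier picture of deep networks. For ReLU networks we consider orthogonal inputs and balanced classes. With one hidden layer, centered one-hot targets and $N=o(P^2)$, there is exactly one outlier neuron per class below an explicit critical temperature and none above it. At any greater depth, for binary targets and $P$ proportional to $N$, we compute the free energy and show that the first layer is read out through $o(N^{1/L})$ neurons.

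## I. Introduction

A trained classifier has to distribute information about the classes over its neurons. It can give each class to one neuron, share it among many, or spread it in a graded way. The Bayesian posterior over the weights is a natural place to ask which of these happens. With the readout scaled by $1/\sqrt N$, wide networks are largely described by random features [2, 3]. With the non-lazy scaling $1/N$, the features adapt strongly to the task [4, 5].

Van Meegen and Sompolinsky [1] studied the non-lazy posterior as width and sample size grow together. Their central result is that the nonlinearity selects the *coding scheme*: analog for linear, redundant for sigmoidal, and sparse for ReLU neurons. The derivation uses a saddle point approximation in a diverging number of variables, which they check analytically in the linear case. For deep sigmoidal networks it ends in implicit equations for $P\times P$ matrices. For ReLU networks it covers one hidden layer and takes a bounded number of outlier neurons as an ansatz.

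Linear networks have exact descriptions [6, 7]. For nonlinear networks, adaptive kernel theories and large deviation principles treat a fixed training set [8–10]. Vaintrob and Hänni [11] characterize which targets non-lazy Bayesian networks can learn. Baglioni et al. [12] describe outlier neurons of shallow networks in the $1/\sqrt N$ scaling, using an approximate closure and replicas. To our knowledge, neither nonlinear coding scheme of [1] has been proved.

Here we work in the scaling of [1] and make no saddle point approximation. We first determine the last layer of sigmoidal networks of any depth $L\ge2$, for a broad class of data, and then examine their lower layers. Next we turn to ReLU networks on orthogonal inputs, where we obtain the exact number of outliers for $L=1$ and a sparse first layer for $L\ge2$. The assumptions are given with each theorem. A discussion follows, and the appendices contain the proofs.

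## II. Results

### A. Setup

The network has $L$ hidden layers of width $N$ and output in $\mathbb R^m$:
$$
z^1=\frac{W_1x}{\sqrt{N_0}},\qquad h^\ell=\phi(z^\ell),\qquad z^{\ell+1}=\frac{W_{\ell+1}h^\ell}{\sqrt N},\qquad f(x)=\frac1N\sum_{i=1}^Na_ih_i^L .
$$
There are $P$ inputs $x_\mu\in\mathbb R^{N_0}$ in $q\ge2$ classes. Input $\mu$ has class $c(\mu)$. Class $c$ contains $\rho_cP$ inputs, with $\rho_c>0$, and has target $y_c\in\mathbb R^m$. The targets are the columns of $Y$. We write $(K_0)_{\mu\nu}=x_\mu\cdot x_\nu/N_0$ and call the inputs *orthogonal* if $K_0=I$.

#### 1. Weight Posterior

Under the prior $\Pi_0$ all weights are independent centered Gaussians. Hidden weights have variance 1 and readout weights have variance $\sigma_a^2$. The posterior is
$$
\Pi=\frac1Ze^{-\mathcal L}\,\Pi_0,\qquad \mathcal L=\frac N{2T}\sum_\mu|y_{c(\mu)}-f(x_\mu)|^2,
$$
and $\langle\cdot\rangle$ denotes its expectation. As in [1], $\sigma_a^2=1/P$ for sigmoidal networks and $\sigma_a^2=P^{-1/L}$ for ReLU networks.

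**Scaling limit:** We let $N,P\to\infty$ with $L,m,q,Y,\rho$ and $T>0$ fixed. The dimension $N_0$ may vary. Positive constants $C,\kappa$ do not depend on $N$ or $P$.

#### 2. Coding Schemes

Write $h^\ell_{i\mu}=h^\ell_i(x_\mu)$, and let $\bar h_i^\ell\in\mathbb R^q$ collect the class averages of neuron $i$. A *code* is a subset of the classes, written as $b\in\{0,1\}^q$. A scheme is redundant if its codes are shared by order $N$ neurons, and sparse if a vanishing fraction of the neurons carries them.

### B. Sigmoidal Networks

We call $\phi$ sigmoidal if it is Lipschitz, takes values in $[0,1]$, and tends to 0 at $-\infty$ and to 1 at $+\infty$. We assume that a small network can approximately recognize the classes.

**(S)** $\operatorname{tr}K_0=O(P)$. For every $\varepsilon>0$ there are a fixed $k$, fixed $v_1,\dots,v_k\in\mathbb R^q$, and $u_1,\dots,u_k\in\mathbb R^{N_0}$ with $\sum_j|u_j|^2=o(P\min\{N,P\})$, such that eventually
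$$
\frac1P\sum_\mu\Big|e_{c(\mu)}-\sum_jv_j\,\phi\big(u_j\cdot x_\mu/\sqrt{N_0}\big)\Big|^2\le\varepsilon .
$$

This follows from a margin condition, by taking large multiples of the vectors $u_c$ below.

**(S′)** $|x_\mu|^2\le N_0$, and for each $c$ there is $u_c$ with $|u_c|^2=O(P)$ such that $u_c\cdot x_\mu/\sqrt{N_0}$ is at least 1 on class $c$ and at most $-1$ elsewhere.

Normalized inputs satisfy (S′) if $\mathbf 1_c^\top K_0^{-1}\mathbf 1_c=O(P)$ for each class indicator $\mathbf 1_c$. This includes orthogonal inputs.

Condition (S) does not require linear separability. Suppose that $N_0$ is fixed, that the inputs have a constant nonzero coordinate, and that the classes are sampled independently from mutually singular laws with finite second moments. Then (S) holds almost surely, by the law of large numbers and the density of shallow networks in $L^2$ of any finite measure [13].

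#### 1. Last Layer

For an $m\times q$ matrix $\tau$ with columns $\tau_c$, define
$$
G_T(\tau)=\sum_c\Big(\tau_c\cdot y_c-\frac{T|\tau_c|^2}{2\rho_c}\Big)-\frac12\max_{b\in\{0,1\}^q}|\tau b|^2. \tag{1}
$$
This function is strictly concave. From now on $\tau$ is its maximizer, $s=\max_b|\tau b|$, and $\mathcal B$ is the set of codes with $|\tau b|=s$. The optimality condition says that some probability vector $\pi$ on $\mathcal B$ satisfies
$$
Y=\tau\big(M(\pi)+T\operatorname{diag}(\rho)^{-1}\big),\qquad M(\pi)=\sum_b\pi_b\,bb^\top. \tag{2}
$$

We assume that no column $\tau_c$ vanishes. This is automatic if $\ker Y\subseteq\mathbb R\mathbf 1$, as for one-hot targets and for binary targets $\pm1$. Indeed, if $\tau_c=0$, the positive definite matrix multiplying $\tau$ in (2) maps a nonzero element of $\ker Y$ to $e_c$. But it maps $\mathbf 1$ to a vector with positive entries.

**Theorem 1.** *Let $L\ge2$, let $\phi$ be sigmoidal, and assume (S) and $\tau_c\ne0$ for all $c$. Let $N,P\to\infty$ at any relative rate. Then $-\log Z=NP\,(G_T(\tau)+o(1))$. Moreover, one can assign codes $b_i\in\mathcal B$ to the last-layer neurons, with empirical frequencies $\hat\pi$, so that $\langle\mathcal R\rangle\to0$, where*
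$$
\mathcal R=\frac1{NP}\sum_{i,\mu}\big|h^L_{i\mu}-b_{i,c(\mu)}\big|+\frac1N\sum_i|a_i-\tau b_i|^2+\big\|\tau\big(M(\hat\pi)+T\operatorname{diag}(\rho)^{-1}\big)-Y\big\|^2 .
$$

Thus the readouts concentrate on finitely many values, as predicted in [1]. The theorem identifies these values and shows that they all have length $s$. It also shows that a typical neuron takes the value 1 on the classes in its code and 0 on the others.

#### 2. One-Hot Targets

Let $q=m$ and $y_c=y_+e_c+y_-(\mathbf 1-e_c)$, with $y_+\ne y_-$. Put
$$
\theta=\frac{|y_++(m-1)y_-|}{|y_+-y_-|},\qquad \xi_k=\Big(1-\frac m{2k+1}\Big)_+,\qquad I_k=\frac{(m-1)k}{m-k}\Big[\sqrt{\xi_{k-1}},\sqrt{\xi_k}\Big].
$$
For $\lceil m/2\rceil\le k\le m-1$ the intervals $I_k$ are disjoint and increasing, and the first starts at zero. Let $k_b$ be the number of classes in code $b$.

**Corollary 2.** *Let $\pi$ be any limit point, as $T\downarrow0$, of code frequencies satisfying (2). For $\theta>0$ and arbitrary class fractions:*

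1. *If $\theta\in I_k$, all codes in the support of $\pi$ have size $k$.*
2. *If $\theta$ lies between $I_k$ and $I_{k+1}$, or to the right of $I_k$ for $k=m-1$, the sizes are $k$ and $k+1$. Their proportions are determined by*
$$
\theta\sum_b\pi_bk_b(m-k_b)=(m-1)\sqrt{\xi_k}\,\sum_b\pi_bk_b^2 .
$$
3. *All classes activate the same fraction of neurons, and all pairs of classes share the same fraction.*

*For $\theta=0$ the sizes are $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$.*

For targets $y_+=1$, $y_-=0$ and $m\ge3$, a typical neuron therefore responds to exactly $\lceil m/2\rceil$ classes. For the targets $y_+=1$, $y_-=1/2$ with $m=3$ used in [1], the codes are 110, 101, 011 and 111. The last has frequency $4(1-\sqrt{2/5})/(4+5\sqrt{2/5})\approx0.205$. The other three are equally frequent, even when the classes are not.

#### 3. Lower Layers

Fix two classes $c\neq c'$ and measure the selectivity of layer $\ell$ by
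$$
\Delta_\ell=\Big(\frac1N\sum_i(\bar h^\ell_{ic}-\bar h^\ell_{ic'})^2\Big)^{1/2}.
$$

**Theorem 3.** *In Theorem 1, assume also (S′), $P=O(N)$, and that $\phi$ approaches its limits at least exponentially fast. Then $\langle\mathcal R\rangle=O(P^{1/L-1}\log^2P)$. If the inputs are orthogonal, then with posterior probability $1-O(e^{-N})$,*
$$
\Delta_\ell\le C\,P^{-(L-\ell)/(2L)}\log^\ell P\qquad\text{for all }\ell<L .
$$

So only the last layer can keep a selectivity of order one.

### C. ReLU Networks

Now $\phi(z)=z_+$ and the inputs are orthogonal.

#### 1. One Hidden Layer

Let $\gamma$ be the standard Gaussian law and $\psi(s)=\log\int e^{sz_+}\gamma(dz)$. For $t_1,\dots,t_q\in\mathbb R^m$, define
$$
V(a)=\frac{|a|^2}2-\sum_c\rho_c\,\psi(a\cdot t_c),\qquad Q(a)=\frac{|a|^2}2-\frac12\sum_c\rho_c\,(a\cdot t_c)_+^2 .
$$
A *regular solution* consists of such $t_c$, a vector $a_0$, and $n\ge0$ nonzero vectors $\bar a_1,\dots,\bar a_n$ with the following properties.

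- **(R1)** $y_c-Tt_c=a_0\psi'(a_0\cdot t_c)+\sum_j\bar a_j(\bar a_j\cdot t_c)_+$ for all $c$.
- **(R2)** $a_0$ is the unique global minimizer of $V$, and the Hessian there is positive definite.
- **(R3)** $Q\ge0$, and its nonzero zeros are exactly the positive multiples of the $\bar a_j$. All $\bar a_j\cdot t_c$ are nonzero. The $n$ matrices with columns $\bar a_j(\bar a_j\cdot t_c)_+$ are linearly independent.

Equation (R1), with stationarity of $a_0$ and $\bar a_j$, is the saddle point system of [1]. The remaining conditions turn out to certify that a solution describes the posterior.

**Theorem 4.** *Let $L=1$, let the inputs be orthogonal, and let $N\to\infty$ with $N=o(P^2)$. Suppose a regular solution exists, and fix $\varepsilon>0$. For large $N$ there is a set of readouts $A=(a_i)$, of posterior probability at least $1-e^{-\kappa P}$, on which:*

1. *Exactly $n$ neurons have $|a_i-a_0|\ge\varepsilon$. After relabeling, they satisfy $|a_j/\sqrt N-\bar a_j|<\varepsilon$.*
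2. *For all $i$ and $\mu$, $\big\langle(h^1_{i\mu}-\psi'(a_i\cdot t_{c(\mu)}))^2\,\big|\,A\big\rangle\le C$.*

Since $\psi'(s)-s_+$ is bounded, outlier $j$ has activation $(a_j\cdot t_c)_++O(1)$ on class $c$. For balanced classes with centered targets we can verify the hypothesis.

**Corollary 5.** *Let $q=m$, $\rho_c=1/m$, and $y_c=\lambda(e_c-\mathbf 1/m)$ with $\lambda>0$. Put $T_*=\lambda\sqrt{m-1}/m$. For every $T\ne T_*$ there is a regular solution with $a_0=0$ and $t_c=y_c/\max\{T,T_*\}$. It has $n=0$ for $T>T_*$. For $T<T_*$ it has*
$$
n=m,\qquad \bar a_c=\sqrt{T_*-T}\;y_c/|y_c| .
$$

Below $T_*$, each class thus has exactly one outlier. Its activation is asymptotic to $\sqrt{mN(T_*-T)}$ on that class and of order at most one on the others.

#### 2. Several Hidden Layers

**Theorem 6.** *Let $L\ge2$ and let $P/N$ tend to a positive finite limit. Take orthogonal inputs in two balanced classes with scalar targets $\pm1$. Put $\Xi=NP^{1/L}$ and $w=2^{1/(2L+2)}$. Then*
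$$
-\log Z=\Big(\frac{L+1}2\,w^2+o(1)\Big)\Xi ,
$$
*and the following hold in posterior probability.*

1. *$|a|/\sqrt N\to w$. For $2\le\ell\le L$, the largest singular value of $W_\ell/\sqrt\Xi$ tends to $w$ and the second tends to 0.*
2. *If $u$ is the top right singular vector of $W_2$, there is a set $\mathcal S$ of first-layer neurons with $|\mathcal S|/N^{1/L}\to0$ and $\sum_{j\in\mathcal S}u_j^2\to1$.*

To leading order, the second layer reads a single direction of the first, and that direction involves $o(N^{1/L})$ neurons. In a linear network, rotation invariance makes $u$ uniform on the sphere.

## III. Discussion

*Depth and neural collapse.* Reference [1] describes last-layer fluctuations that survive the limit, so that the first property of neural collapse [14] fails. It also reports coding schemes in all layers. For sigmoidal networks with $L\ge2$, Theorem 1 shows that the within-class variability vanishes. Theorem 3 shows that on orthogonal inputs the lower-layer selectivity vanishes too. The reason is a separation of scales: the readouts cost order $NP$, whereas saturating the last layer costs only about $NP^{1/L}$. The bounds decay slowly ($P^{-1/4}\approx0.2$ at $P=500$), so they do not conflict with the simulations in [1].

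*Why outliers do not split.* By homogeneity, a ReLU outlier can be divided among several neurons at no cost of order $NP$. Such splitting is studied at fixed width in [15]. Here each additional outlier costs order $P$ and gains only logarithmic entropy. The proof of Theorem 4 therefore has to resolve the posterior far below its leading order.

*Related methods.* Problem (1) is dual to a group lasso over binary patterns. Lasso problems of this type arise in the training of threshold networks [16], and freely chosen last-layer features are the premise of the unconstrained features model [17]. Completing the square at a dual optimum is familiar from mean-field Langevin theory [18]. Cloning a small network to bound a prior cost appears in [11], and the decomposition by number of outliers in [12].

*Limitations.* We do not treat test inputs, dynamics, or sigmoidal networks with one hidden layer. Zero temperature is reached only after the limit of large networks. We verify (R1)–(R3) only in the setting of Corollary 5. Theorem 6 leaves open whether the upper layers of a deep ReLU network are sparse.

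## Appendix A: Preliminaries

We use three standard facts [19–21].

- **(F1)** $-\log\mathbb E_\mu e^{-F}=\min_\nu\{\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu F\}$, attained at $\nu\propto e^{-F}\mu$. In particular, $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$.
- **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. An $N\times N$ standard Gaussian matrix has expected operator norm at most $2\sqrt N$.
- **(F3)** Any $z\sim\nu$ can be coupled to a standard Gaussian vector $g$ with $\mathbb E|z-g|^2\le2\,\mathrm{KL}(\nu\|\gamma^{\otimes N})$.

For any $t_c\in\mathbb R^m$, put $f_c^*=y_c-Tt_c$ and $\mathcal L^*=\frac N{2T}\sum_\mu|f^*_{c(\mu)}-f(x_\mu)|^2$. Expanding the square gives
$$
\mathcal L=\mathcal L^*+NP\sum_c\rho_c\Big(t_c\cdot y_c-\frac T2|t_c|^2\Big)-\sum_{i,\mu}(a_i\cdot t_{c(\mu)})\,h^L_{i\mu}. \tag{3}
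$$

## Appendix B: Sigmoidal Networks

### 1. Reduction to the Free Energy

Take $t_c=\tau_c/\rho_c$ and write $\bar h_i=\bar h_i^L$. Let $\tilde\Pi$ be the law under which the hidden weights follow the prior and, given them, the $a_i\sim\mathcal N(\tau\bar h_i,I/P)$ are independent. The last sum in (3) is $P\sum_ia_i\cdot\tau\bar h_i$. Completing the square in $a_i$ gives
$$
\Pi=e^{D-\Gamma}\,\tilde\Pi,\qquad \Gamma=\mathcal L^*+\frac P2\sum_i\big(s^2-|\tau\bar h_i|^2\big),\qquad D=-\log Z-NP\,G_T(\tau). \tag{4}
$$

For $h\in[0,1]^q$, let $b$ have independent Bernoulli entries with means $h_c$. Then
$$
s^2-|\tau h|^2=\mathbb E\big(s^2-|\tau b|^2\big)+\sum_ch_c(1-h_c)|\tau_c|^2\ \ge\ \kappa\min_{b'\in\mathcal B}|h-b'|_1 . \tag{5}
$$
To see the inequality, consider a vertex nearest to $h$. If it belongs to $\mathcal B$, use the second term and $\tau_c\ne0$. Otherwise use the first term, since $b$ equals that vertex with probability at least $2^{-q}$.

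In particular $\Gamma\ge0$. By (F1),
$$
D=\mathrm{KL}(\Pi\|\tilde\Pi)+\langle\Gamma\rangle=\min_\nu\{\mathrm{KL}(\nu\|\tilde\Pi)+\mathbb E_\nu\Gamma\}. \tag{6}
$$

Choose $b_i\in\mathcal B$ nearest to $\bar h_i$ in $\ell^1$. Since $b_i$ is binary and $h^L_{i\mu}\in[0,1]$, the class average of $|h^L_{i\mu}-b_{ic}|$ equals $|\bar h_{ic}-b_{ic}|$. By (5), the first term of $\mathcal R$ is at most $C\Gamma/(NP)$.

The second term is controlled by the first and by the following consequence of (F1):
$$
\Big\langle\frac P4\sum_i|a_i-\tau\bar h_i|^2\Big\rangle\le D+\frac{Nm}2\log2 .
$$

Column $c$ of the matrix in the third term is $N^{-1}\sum_i(\tau b_i)b_{ic}-f_c^*$. Compare the sum with $N^{-1}\sum_ia_i\bar h_{ic}$, which is the class average of $f$. The squared difference is bounded by a multiple of the first two terms. The squared distance of that class average from $f_c^*$ is at most $C\mathcal L^*/(NP)$. Hence
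$$
\langle\mathcal R\rangle\le C\Big(\frac D{NP}+\frac1P\Big). \tag{7}
$$

### 2. Trial Distribution

We bound $D$ by choosing $\nu$ in (6), one layer at a time. All rows are independent, and unspecified rows keep their prior law. A *decoder* for layer $\ell$, of size $r$ and error $\delta$, is a deterministic $q\times N$ matrix $U$ with
$$
\|U\|_F^2\le C'/r,\qquad \frac1P\sum_\mu\mathbb E_\nu|Uh^\ell(x_\mu)-e_{c(\mu)}|^2\le\delta .
$$

To give code $b$ to a neuron in the next layer, draw its row from $\mathcal N(\Lambda\sqrt N\,U^\top(2b-\mathbf 1),I)$. This costs relative entropy at most $qC'\Lambda^2N/(2r)$. The preactivation is $\Lambda(2b-\mathbf 1)\cdot Uh^\ell+g$, where $g$ is conditionally a centered Gaussian of variance at most 1.

If $|Uh^\ell-e_c|\le1/(2\sqrt q)$ and $|g|\le\Lambda/4$, the preactivation has sign $2b_c-1$ and modulus at least $\Lambda/4$. Markov's inequality therefore gives
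$$
\frac1P\sum_\mu\mathbb E_\nu|h^{\ell+1}_{i\mu}-b_{c(\mu)}|\le4q\delta+\eta(\Lambda), \tag{8}
$$
where
$$
\eta(\Lambda)=2e^{-\Lambda^2/32}+\sup_{z\ge\Lambda/4}\max\{\phi(-z),1-\phi(z)\}.
$$

Suppose the first layer has a decoder of size $r_1$ and error $\delta_1$, obtained at relative entropy $H_1$. In each layer $1<\ell<L$, give every singleton code to $r_\ell$ neurons. Averaging within these groups yields a decoder of size $r_\ell$, with error at most $q$ times (8).

In the last layer, assign codes to all $r_L=N$ neurons, with frequencies within $1/N$ of a solution $\pi$ of (2). Their error (8) is at most $\delta_L=C(\delta_1+\eta(\Lambda))$. Draw the readouts conditionally as in $\tilde\Pi$, which adds no relative entropy.

The second part of $\Gamma$ then has mean at most $CNP\delta_L$. For the first part, (2) gives, with $c=c(\mu)$,
$$
f(x_\mu)-f_c^*=\frac1N\sum_i(a_i-\tau\bar h_i)h^L_{i\mu}+\frac1N\sum_i\big(\tau\bar h_i\,h^L_{i\mu}-\tau b_i\,b_{ic}\big)+O(1/N).
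$$
The first sum has second moment at most $m/(NP)$. The second is bounded, and its mean modulus averaged over $\mu$ is at most $C\delta_L$. Altogether,
$$
D\le H_1+CC'\Lambda^2N\sum_{\ell=1}^{L-1}\frac{r_{\ell+1}}{r_\ell}+C\Big(NP\big(\delta_1+\eta(\Lambda)\big)+\frac PN+1\Big). \tag{9}
$$
Here $C$ does not depend on the decoders or on $\Lambda$.

### 3. Proof of Theorem 1

Fix $\varepsilon$ in (S) and put $R=P+\sum_j|u_j|^2$. Since $R=o(P\min\{N,P\})$, we can choose integers $r$ with
$$
\max\{1,N/P\}\ll r\ll NP/R\le N .
$$
For each $j$, draw $r$ rows of $W_1$ from a Gaussian with mean $u_j$. Give it variance $\sigma^2<1$ on the span of the inputs and variance 1 on the orthogonal complement. Then
$$
H_1\le rR/2+krP\log(1/\sigma)=o(NP).
$$

Average each group and combine the averages with the weights $v_j$. This is a decoder of size $r$. Because $\phi$ is Lipschitz and $\operatorname{tr}K_0=O(P)$, its error is at most $4\varepsilon$ for a small fixed $\sigma$.

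With $r_1=\dots=r_{L-1}=r$, (9) gives $\limsup D/(NP)\le C(\varepsilon+\eta(\Lambda))$. Let $\varepsilon\to0$ and $\Lambda\to\infty$. Since $D\ge0$, we get $D=o(NP)$, and (7) completes the proof. ∎

### 4. Proof of Corollary 2

Let $E_\parallel=\mathbf 1\mathbf 1^\top/m$ and $E_\perp=I-E_\parallel$. Then $Y=\lambda E_\perp+\lambda'E_\parallel$ with $\theta=|\lambda'/\lambda|$. For $\tau^0=pE_\perp+p'E_\parallel$ and $\xi=(p'/p)^2$,
$$
|\tau^0b|^2=\frac{p^2}m\big(k_b(m-k_b)+\xi k_b^2\big).
$$
Comparing consecutive sizes shows that the maximizers have size $k$ if $\xi_{k-1}<\xi<\xi_k$. They have sizes $k$ and $k+1$ if $\xi=\xi_k>0$, and sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ if $\xi=0$.

Let $\pi^0$ be permutation invariant, with the size distribution stated in the corollary (size $\lceil m/2\rceil$ if $\theta=0$). Denoting its averages by bars,
$$
M(\pi^0)=\frac{\overline{k(m-k)}}{m(m-1)}E_\perp+\frac{\overline{k^2}}mE_\parallel .
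$$
Define $p,p'$ by $\tau^0M(\pi^0)=Y$. This gives $\sqrt\xi=\theta\,\overline{k(m-k)}\big/\big((m-1)\overline{k^2}\big)$. In each stated case $\pi^0$ is therefore supported on the maximizers of $|\tau^0b|$. So $\tau^0$ satisfies the optimality condition for $G_0$. With $s_0=\max_b|\tau^0b|$, we have $\operatorname{tr}(\tau^{0\top}Y)=s_0^2$ and $\max G_0=s_0^2/2$.

The maximizers of $G_T$ stay bounded as $T\downarrow0$, because $s^2/2\le\operatorname{tr}(\tau^\top Y)$ and $|\tau_c|\le s$. Any limit point $(\tau,\pi)$ also satisfies the optimality condition for $G_0$, so $s=s_0$. Using $\tau M(\pi)=Y$,
$$
\sum_b\pi_b|\tau b-\tau^0b|^2=s_0^2-2s_0^2+\sum_b\pi_b|\tau^0b|^2\le0 .
$$
Hence $\pi$ is supported on the maximizers of $|\tau^0b|$, and $\tau^0M(\pi)=Y$. This settles $\theta=0$.

If $\theta>0$, then $\tau^0$ is invertible and $M(\pi)=M(\pi^0)$, which is statement 3. The trace fixes the mean code size. At most two sizes are allowed, so their proportions are fixed as well. ∎

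### 5. Proof of Theorem 3

Take $r_\ell=\lceil NP^{\ell/L-1}\rceil$, and $\Lambda=C\log P$ so large that $\eta(\Lambda)\le1/P$. For each $c$, draw $r_1$ rows of $W_1$ from $\mathcal N(\Lambda u_c,I)$. Then $H_1=O(r_1\Lambda^2P)$, and the group averages form a decoder with $\delta_1\le q\eta(\Lambda)$. By (9),
$$
D=O(NP^{1/L}\log^2P).
$$
With (7), this proves the first claim.

For orthogonal inputs, condition on $W_2,\dots,W_\ell$ under the prior. The vectors $h^\ell(x_\mu)$ are independent and identically distributed with entries in $[0,1]$, so $\mathbb E\Delta_\ell\le CP^{-1/2}$. As a function of the standard Gaussian array $(z^1_{i\mu})$, the quantity $\Delta_\ell$ has Lipschitz constant at most
$$
C(NP)^{-1/2}\prod_{k=2}^\ell\frac{\|W_k\|}{\sqrt N}.
$$
Apply (F2) with $u^2=2D+2N$ to $\Delta_\ell$ and to each $\|W_k\|$. Outside prior probability $Le^{-D-N}$,
$$
\Delta_\ell\le CP^{-1/2}(1+D/N)^{\ell/2}.
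$$
By (4), $\Pi\le e^D\tilde\Pi$, so the exceptional event has posterior probability at most $Le^{-N}$. ∎

## Appendix C: ReLU Networks ($L=1$)

### 1. Single Neuron Estimates

For $x\ge0$ put $d(x)=\int_0^\infty(1-e^{-xz})\gamma(dz)$. This function is increasing and concave, with $d(0)=0$, $d(\infty)=1/2$ and $d''\ge-1/2$. Write $\psi(s)=s_+^2/2+r(s)$. Direct integration gives
$$
r(x)=\log\big(1+e^{-x^2/2}d(x)\big),\qquad r(-x)=\log\big(1-d(x)\big). \tag{10}
$$
Thus $r$ is bounded. For $x>0$ we have $r(x)>r(\infty)=0$ and $r(-x)>r(-\infty)=-\log2$.

Let $\gamma_s=e^{sz_+-\psi(s)}\gamma$. On $z>0$ it is a multiple of $\mathcal N(s,1)$, and its remaining mass is $e^{-\psi(s)}/2$. Under $\gamma_s$, therefore, $z_+-s\to\mathcal N(0,1)$ as $s\to\infty$, and $z_+\to0$ as $s\to-\infty$. Both limits hold with all moments. In particular $\psi'(s)-s_+\to0$ as $|s|\to\infty$, and the centered fourth moment of $z_+$ is bounded uniformly in $s$.

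Put $\bar V=V-V(a_0)$. If $|a|\to\infty$ with $V(a)$ bounded, then $Q(a)$ is bounded. So the direction of $a$ can accumulate only at those of the $\bar a_j$. If it tends to the direction of $\bar a_j$, then
$$
\bar V(a)=Q(a)+\chi_j+o(1),\qquad \chi_j=\log2\sum_{c:\,\bar a_j\cdot t_c<0}\rho_c-V(a_0). \tag{11}
$$
The strict inequalities for $r$ give $\chi_j>\bar V(\bar a_j)\ge0$. Together with (R2), this implies
$$
\delta:=\inf_{|a-a_0|\ge\varepsilon}\bar V(a)>0 .
$$

### 2. Readout Posterior

Given $A$, the vectors $z^1(x_\mu)$ are independent. Let $\mathbb E_c$ denote expectation over independent $z_i\sim\gamma_{a_i\cdot t_c}$, and put $f=N^{-1}\sum_ia_i(z_i)_+$. By (3), the posterior density of $A$ is proportional to
$$
e^{-P\sum_i\bar V(a_i)}\prod_cJ_c(A)^{\rho_cP},\qquad J_c(A)=\mathbb E_c\,e^{-N|f-f_c^*|^2/(2T)}\le1 . \tag{12}
$$
Moreover, given $A$, the vector $z^1(x_\mu)$ for an input of class $c$ has density at most $1/J_c(A)$ relative to this product law.

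Call neuron $i$ a *bulk* neuron if $|a_i-a_0|<\varepsilon$, and an *outlier* otherwise. Let $\zeta$ be the integral of $e^{-P\bar V}$ over the bulk ball, and let $\nu$ be the corresponding probability law. By (R2), $\kappa P^{-m/2}\le\zeta\le C$.

We divide (12) by $\zeta^N$ and call its integrals *masses*. For a given set of outliers, mass is computed by integrating $e^{-P\Phi}$ against $\nu$ for each bulk neuron and against $da/\zeta$ for each outlier, where
$$
\Phi(A)=\sum_{\text{outliers}}\bar V(a_i)-\sum_c\rho_c\log J_c(A).
$$

**Lemma 7.** *Consider a sequence of readouts with a fixed number of outliers. Suppose that $N^{-1}\sum_{\mathrm{bulk}}|a_i-a_0|^2\to0$, and that each outlier has $a_i/\sqrt N\to\alpha_i$ with $Q(\alpha_i)=0$. Then*
$$
\mathbb E_cf\to a_0\psi'(a_0\cdot t_c)+\sum_i\alpha_i(\alpha_i\cdot t_c)_+ ,
$$
*and $\sqrt N(f-\mathbb E_cf)$ converges in law to a centered Gaussian with covariance*
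$$
\psi''(a_0\cdot t_c)\,a_0a_0^\top+\sum_{i:\,\alpha_i\cdot t_c>0}\alpha_i\alpha_i^\top . \tag{13}
$$

*Proof.* The mean is $N^{-1}\sum_ia_i\psi'(a_i\cdot t_c)$, which has the stated limit. Lyapunov's theorem applies to the bulk. Outliers with $\alpha_i=0$ contribute vanishing variance. For the others, (R3) gives $a_i\cdot t_c\to\pm\infty$, and the limits of $\gamma_s$ apply. ∎

Let $\Sigma_c$ be (13) for the outliers $\bar a_1,\dots,\bar a_n$, and put
$$
J_c^*=\det(I+\Sigma_c/T)^{-1/2},\qquad \Phi^*=\sum_j\chi_j-\sum_c\rho_c\log J_c^* .
$$
For $g\sim\mathcal N(0,\Sigma_c)$, Gaussian integration gives
$$
\mathbb E\,e^{-|g+v|^2/(2T)}=J_c^*\,e^{-v^\top(TI+\Sigma_c)^{-1}v/2}. \tag{14}
$$

### 3. Proof of Theorem 4

**Lower bound on the total mass.** Place neuron $j\le n$ within $1/P$ of $\sqrt N\bar a_j$, and draw the others from $\nu$. The gradient of $Q$ is Lipschitz and vanishes at $\sqrt N\bar a_j$. So (11) gives $\bar V(a_j)=\chi_j+o(1)$. The contribution of neuron $j$ to $\mathbb E_cf$ is $\bar a_j(\bar a_j\cdot t_c)_++o(N^{-1/2})$.

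By Laplace's method in the fixed dimension $m$, the vector $a\psi'(a\cdot t_c)$ has $\nu$-mean $a_0\psi'(a_0\cdot t_c)+O(1/P)$ and variance $O(1/P)$. Also $\mathbb E_\nu|a-a_0|^2=O(1/P)$. From (R1) and $N=o(P^2)$ we get $\sqrt N(\mathbb E_cf-f_c^*)\to0$ in probability.

Lemma 7 and (14) now give $J_c\to J_c^*$ in probability. The $n$ small balls have volume $e^{-o(P)}$. Hence the total mass is at least
$$
e^{-P(\Phi^*+o(1))}. \tag{15}
$$

**Two negligible events.** Jensen's inequality under the prior gives $Z\ge e^{-CNP}$. A chi-square tail bound then shows that $\sum_i|a_i|^2\le C_1N$ outside posterior probability $e^{-NP}$, for a large $C_1$. We restrict to this event.

Each outlier now has at most $N$ possible labels and lies in a ball of volume $CN^{m/2}$. Choosing and integrating over $k$ outliers thus contributes a factor at most
$$
(CN^{1+m/2}/\zeta)^k=e^{k\,o(P)}.
$$
Since $\Phi\ge k\delta$, the sum over $k$ of this factor times $e^{-P\Phi}$ is bounded.

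By (R2), $\mathbb E_\nu e^{\kappa P|a-a_0|^2}\le C$. With $\eta=\min\{N,P\}^{-1/2}$, the event $\sum_{\mathrm{bulk}}|a_i-a_0|^2>\eta N$ therefore has mass at most $C^Ne^{-\kappa\eta NP}$. Both $\eta N$ and $\eta P$ diverge, so this mass is eventually below $e^{-BP}$ for every fixed $B$. We discard this event too.

**Large values of $\Phi$.** The remaining configurations with $\Phi>\Phi^*+\delta/2$ have mass at most
$$
\sum_ke^{k\,o(P)}e^{-P\max\{k\delta,\ \Phi^*+\delta/2\}}\le e^{-P(\Phi^*+\delta/4)} .
$$
By (15), they have posterior probability at most $e^{-\kappa P}$.

**Small values of $\Phi$.** Take any sequence of remaining configurations with $\Phi\le\Phi^*+\delta/2$. The number of outliers is bounded. Pass to a subsequence on which it equals $k$ and each outlier has $a_i/\sqrt N\to\alpha_i$. Since $\bar V(a_i)$ is bounded, $Q(\alpha_i)=0$, and Lemma 7 applies.

Each $J_c$ is bounded below. By tightness of $\sqrt N(f-\mathbb E_cf)$, the shifts $\sqrt N(\mathbb E_cf-f_c^*)$ must be bounded. Comparing limits with (R1) gives
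$$
\sum_i\alpha_i(\alpha_i\cdot t_c)_+=\sum_j\bar a_j(\bar a_j\cdot t_c)_+\qquad\text{for all }c .
$$
By the linear independence in (R3), the $\alpha_i$ on the ray through $\bar a_j$ have total squared norm $|\bar a_j|^2$. In particular, every ray is occupied and (13) equals $\Sigma_c$.

By (14), $\limsup J_c\le J_c^*$. By (11), one outlier on ray $j$ contributes at least $\chi_j-o(1)$ to $\Phi$. Every further outlier contributes at least $\delta$. Hence
$$
\liminf\Phi\ge\Phi^*+(k-n)\delta .
$$
This forces $k=n$, and the $\alpha_i$ are then a permutation of the $\bar a_j$.

The sequence was arbitrary, so statement 1 holds for all these configurations once $N$ is large. Statement 2 follows from the density bound $1/J_c\le C$ and the bounded variance of $z_+$ under $\gamma_s$. ∎

### 4. Proof of Corollary 5

Let $T<T_*$. We have $|y_c|^2=mT_*^2$ and $y_c\cdot y_{c'}<0$ for $c\ne c'$. These give (R1), the conditions $\bar a_j\cdot t_c\neq0$, and the linear independence in (R3).

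The component of $a$ along $\mathbf 1$ adds half its squared norm to both $Q$ and $V$. We may therefore assume $a\perp\mathbf 1$ and $a\neq0$. The numbers $s_c=a\cdot t_c$ then sum to zero, and $m|a|^2=(1-1/m)\sum_cs_c^2$. Denote the positive ones by $x_j$ and the others, at most $m-1$ in number, by $-v_k$. Put $B=\sum_jx_j=\sum_kv_k$. Then
$$
2mQ(a)=\Big(1-\frac1m\Big)\sum_kv_k^2-\frac1m\sum_jx_j^2\ge\frac{B^2}m-\frac{B^2}m=0 .
$$
Equality holds exactly when one $s_c$ is positive and the others are equal. This proves (R3).

Put $g(v)=d(v)+(1-1/m)v^2/2$. This function is convex and vanishes at zero, so it is superadditive. Jensen's inequality, superadditivity and the concavity of $d$ give, in turn,
$$
\sum_kg(v_k)\ge(m-1)\,g\Big(\frac B{m-1}\Big)\ge\sum_j(m-1)\,g\Big(\frac{x_j}{m-1}\Big)\ge\sum_j\Big(d(x_j)+\frac{x_j^2}{2m}\Big).
$$
Using (10) and $\log(1+u)\le u$,
$$
mV(a)\ge\sum_kg(v_k)-\sum_j\Big(\frac{x_j^2}{2m}+e^{-x_j^2/2}d(x_j)\Big)\ge\sum_j\big(1-e^{-x_j^2/2}\big)d(x_j)>0 .
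$$
The Hessian at zero on $\mathbf 1^\perp$ is the identity times $1-\frac m{m-1}\big(\frac12-\frac1{2\pi}\big)>0$. This proves (R2).

For $T>T_*$ the $t_c$ are multiplied by $\vartheta=T_*/T<1$. Then $V(a)$ becomes $V(\vartheta a)+(1-\vartheta^2)|a|^2/2$, and likewise for $Q$. Since $y_c-Tt_c=0$, all three conditions hold with $n=0$. ∎

## Appendix D: ReLU Networks ($L\ge2$)

We prove Theorem 6. Put $S=\sqrt{\Xi/P}$, so that $S^2\asymp N^{1/L}$. Note that $w^{L+1}=\sqrt2$.

### 1. Trial Distribution

We prescribe two chains of neurons. All unspecified entries in the prescribed rows are zero.

The first chain carries the class. Set $z^1_{1\mu}=\sqrt2\,wS$ on the positive class and 0 on the negative class. Set $(W_\ell)_{11}=w\sqrt\Xi$ for $\ell\ge2$, and $a_1=w\sqrt N$. This chain outputs 2 on the positive class and 0 on the negative class.

The second chain supplies a constant. Define $\beta\to0$ by $\beta^LP^{(L-1)/(2L)}=\sqrt{2\pi}$. Set $(W_2)_{2j}=\beta\sqrt{\Xi/N}$ for $j\ge2$, $(W_\ell)_{22}=\beta\sqrt\Xi$ for $\ell\ge3$, and $a_2=-\beta\sqrt N$. This chain outputs $-\sqrt{2\pi}\,N^{-1}\sum_{j\ge2}h_j^1$.

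Draw all other weights from the prior. The second chain then outputs $-1$ up to mean square error $O(1/N)$. Since $\beta^2P^{1/L}=O(P^{1/L^2})$, induction on $\ell$ gives $\mathbb E|h^\ell|^2=O(NP^{1/L})$. The remaining readouts therefore contribute mean square at most $\sigma_a^2\,\mathbb E|h^L|^2/N^2=O(1/N)$. Thus $\mathbb E\mathcal L=O(P)$.

Finally, add independent Gaussian noise of standard deviation $N^{-B}$ to the $O(N)$ prescribed coordinates. All weights have polynomially bounded moments, so $\mathbb E\mathcal L=O(P)$ still holds for a large fixed $B$. The relative entropy of this law with respect to the prior is $(L+1)w^2\Xi/2+O(\beta^2\Xi+N\log N)$. By (F1),
$$
\mathrm{KL}(\Pi\|\Pi_0)+\langle\mathcal L\rangle=-\log Z\le\Big(\frac{L+1}2w^2+o(1)\Big)\Xi . \tag{16}
$$

### 2. Cost of the Posterior

Given $W_2,\dots,W_L$ and $a$, the vectors $z^1(x_\mu)$ are independent, with a law $p_\pm$ that depends only on the class. Let $\sigma_k(\cdot)$ denote the $k$th singular value, and put
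$$
K=\mathrm{KL}(p_+\|\gamma^{\otimes N})+\mathrm{KL}(p_-\|\gamma^{\otimes N}),\qquad \beta_k=\max_{2\le\ell\le L}\frac{\sigma_k(W_\ell)}{\sqrt\Xi},
$$
$$
\alpha_1=\frac{\sqrt K}S,\qquad \alpha_\ell=\frac{\sigma_1(W_\ell)}{\sqrt\Xi}\quad(2\le\ell\le L),\qquad \alpha_{L+1}=\frac{|a|}{\sqrt N}.
$$

Fix $k\ge2$ and let $X^2=P^{1/L}|a|^2+\sum_{\ell\ge2}\sum_{j\le k}\sigma_j(W_\ell)^2$. Under the prior, $X$ is a 1-Lipschitz function of standard Gaussians and has mean $O(\sqrt N)$. By (F2), $\log\mathbb E_{\Pi_0}e^{(1-\eta)X^2/2}=O(N)=o(\Xi)$ for each $\eta\in(0,1)$.

By the chain rule, $\mathrm{KL}(\Pi\|\Pi_0)$ is $P\langle K\rangle/2$ plus the relative entropy of the upper weights. Apply (F1) to the latter, use (16), and let $\eta\to0$ after the limit. This gives
$$
\Big\langle\sum_{\ell=1}^{L+1}\alpha_\ell^2+(k-1)\beta_k^2\Big\rangle\le\frac{-2\log Z}\Xi+o(1)\le(L+1)w^2+o(1). \tag{17}
$$

### 3. Transmission of the Class Signal

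Since $\langle\mathcal L\rangle=o(NP)$, we have $\mathbb E_{p_\pm}f\to\pm1$ in probability. By (F3), we can couple $z\sim p_+$ and $z'\sim p_-$ with $\mathbb E|z-z'|^2\le4K$. Put $v=z_+-z'_+$.

Let $E_k$ project onto the top $k-1$ right singular directions of $W_2$. Then $|W_2v|\le\sqrt\Xi\,(\alpha_2|E_kv|+\beta_k|v|)$. Bounding the later layers by their operator norms gives
$$
2-o(1)\le\alpha_3\cdots\alpha_{L+1}\Big(\alpha_2\frac{\mathbb E|E_kv|}S+2\beta_k\alpha_1\Big). \tag{18}
$$
Here and below, $o(\cdot)$ is meant in posterior probability.

The nonlinearity enters through a consequence of (10):
$$
\psi(s)+\psi(-s)\le\frac{s^2}2+\log\big(1-d(|s|)^2\big)\le\frac{s^2}2-d(|s|)^2 .
$$
Let $\mathcal U$ be a finite set of unit vectors and let $\theta>0$. Both may depend on the upper weights. Define
$$
F_\pm(z)=\max_{u\in\mathcal U}\Big\{\pm\theta\,u\cdot z_+-\sum_j\psi(\pm\theta u_j)\Big\}.
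$$
Under $\gamma^{\otimes N}$, the mean of $e^{F_\pm}$ is at most $|\mathcal U|$. Apply (F1) to $F_+(z)$ and $F_-(z')$ and add the results:
$$
\theta\,\mathbb E\max_{u\in\mathcal U}u\cdot v\le K+2\log|\mathcal U|+\frac{\theta^2}2-\min_{u\in\mathcal U}\sum_jd(\theta|u_j|)^2 . \tag{19}
$$

### 4. Proof of Theorem 6

Choose a net $\mathcal U$ on the unit sphere of the range of $E_k$, such that $\max_{u\in\mathcal U}u\cdot v\ge(1-\eta)|E_kv|$ for all $v$. Its size can be taken to depend only on $k$ and $\eta$. Drop the last term of (19) and optimize over $\theta$. Since $S\to\infty$,
$$
\frac{\mathbb E|E_kv|}S\le\frac{\sqrt2\,\alpha_1}{1-\eta}+o(1).
$$

By (17), the $\alpha_\ell$ are tight and $\limsup\langle\beta_k^2\rangle\le C/(k-1)$. Insert these bounds in (18), then take $k$ large and $\eta$ small. We obtain
$$
\alpha_1\cdots\alpha_{L+1}\ge\sqrt2-o(1)=w^{L+1}-o(1).
$$

The inequality of arithmetic and geometric means gives $\sum_\ell\alpha_\ell^2\ge(L+1)w^2-o(1)$. Comparing with (17) for $k=2$ proves the formula for $\log Z$. It also shows that $\beta_2\to0$ and $\sum_\ell\alpha_\ell^2\to(L+1)w^2$. Near equality of the two means then forces $\alpha_\ell\to w$ for every $\ell$. This proves statement 1.

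Now let $u$ be the top right singular vector of $W_2$. By (18) with $k=2$,
$$
\mathbb E|u\cdot v|\ge\big(\sqrt2\,w-o(1)\big)S .
$$
Use (19) with $\mathcal U=\{u,-u\}$ and $\theta=\sqrt2\,wS$. Its left side is at least $(2w^2-o(1))S^2$, while $K+\theta^2/2=(2w^2+o(1))S^2$. Hence $\sum_jd(\theta|u_j|)^2=o(S^2)$.

Since $d$ is concave and increasing, $d(x)\ge d(1)\min\{x,1\}$. For $\mathcal S=\{j:\theta|u_j|>1\}$ we conclude that
$$
|\mathcal S|+2w^2S^2\sum_{j\notin\mathcal S}u_j^2=o(S^2),
$$
which is statement 2. ∎
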